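# Multiclass Classification with Rare Useful Features Across Sites: Communication Limits and the Optimality of Feature Nomination

Claude

*Autonomous unpublished manuscript*

## Abstract

Moryoussef and Kipnis found the classification boundary $\xi^\star(\beta,s)$ for $C\sim 2s\log p$ Gaussian classes that differ in about $p^{1-\beta}$ of $p$ features. Their optimal procedure compares all classes on all features. We determine how much of this comparison can be saved. Suppose that the classes are divided equally among $M$ sites, which all see the test point and may exchange $p^{\kappa+o(1)}$ bits. For every $\kappa\in[0,1]$ we find the exact classification boundary. The lower bound holds for all interactive protocols. It is attained by letting each site nominate its most extreme features for the others to report on.

The centralized boundary is retained if and only if $\kappa\ge 1-q_\star/M$, for an explicit $q_\star\in(0,1]$, and no other division of the sample into $M$ equal parts needs a smaller exponent. With one class per site, $p^{1-o(1)}$ bits are necessary, and below $p^\beta$ bits the required signal grows like $s$ instead of $\sqrt s$. The lower bound rests on a general inequality for distributed testing of a product distribution against a contamination of it. The inequality is tight up to logarithms, the description length of one row, and a power of $M$.

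## 1 Introduction

When useful features are rare and weak, a classifier must find them by pooling evidence. With many classes, that evidence is spread thinly. In the model of Moryoussef and Kipnis [1], a typical useful feature moves a typical class mean by a bounded number of standard errors. It stands out only when many classes are examined together. Their procedure, Diversity Pursuit Higher Criticism Thresholding (DP-HCT), does this for every feature and succeeds down to the information-theoretic boundary.

That boundary cannot be lowered, but one might hope to reach it with far less comparison between classes. DP-HCT discards almost every feature it examines. Moreover, the classes may be collected by different laboratories, arrive one after another, or be modelled separately. How much information must pass between them?

We answer this question in the model of [1], measuring the information in bits. We place no restriction on the computation or storage at a site, or on the number of rounds.

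**Contributions**

1. **A lower bound for every budget.** We define a boundary $\xi_{\alpha,\kappa}(\beta,s)$, where $\alpha=\lim 1/M$. Below it, every $p^{\kappa+o(1)}$-bit protocol has accuracy at most $(1+o(1))/C$.
2. **A matching protocol.** Above it, Nominated Diversity Pursuit (NDP) has accuracy tending to one, without knowing the rarity or strength of the signal.
3. **The cost of the centralized boundary.** We find the exact budget exponent needed to reach $\xi^\star$. For a fixed number of sites, giving each site whole classes is strictly cheaper than giving each an equal share of every class.
4. **A nomination inequality.** We bound what any protocol learns about a contaminated product distribution by two one-row quantities. One measures what a site learns alone. The other measures what is learned by publishing rows that a single site selects.

**Significance relative to earlier work.** The binary rare/weak classification boundary is due to Donoho and Jin [2], Jin [3], and Ingster, Pouet and Tsybakov [4]. The boundary of [1] is the case $\kappa=1$ of ours.

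For sparse mean problems, Shamir [5] and Braverman et al. [6] proved that communication must be linear in the dimension when signals are sufficiently weak. The distributed data processing inequality of [6] loses a factor equal to a uniform bound on the likelihood ratio. Here the relevant likelihood ratios are powers of $p$, and those powers determine the boundary. Amiraz, Krauthgamer and Nadler [7] showed that sites can recover a sparse support with sublinear communication by sending the indices of their largest coordinates. NDP borrows that idea for a different task, which remains solvable when the support cannot be recovered.

The closest lower-bound method is that of Hadar, Liu, Polyanskiy and Shayevitz [8], who treat two parties holding correlated Gaussians or bits. Our inequality allows any number of parties, general distributions and a public coordinate. Treating many parties directly matters: merging the sites into two equal coalitions lowers the cost of the problem by a power of $p$. We know of no earlier sharp rare/weak classification boundary under a communication constraint.

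**Analysis overview.** We bound the information in a transcript by the amount of dependence it removes between each site and all the others. This quantity splits over features by an argument that goes back to Kaspi [9] and Liu, Cuff and Verdú [10], and is used in [8]. We show that the signals of all other features can be revealed during this split. The resulting one-feature channel then factorizes over all $M$ sites. The cut-and-paste identity of Bar-Yossef et al. [11], together with a weighted Hellinger inequality, shows that this channel is essentially no more informative than nomination. Large deviations then give the boundary, as in the analysis of sparse mixtures by Cai and Wu [12] and Kotekal [13].

**Organization.** Section 2 defines protocols and NDP. Section 3 gives the model, Section 4 the results, and Section 5 some examples. All proofs are in the Supplementary Material.

## 2 Nominated Diversity Pursuit

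### 2.1 Sites and protocols

There are $C$ classes with $m=n/C$ training examples each. The noise variance is known and scaled to one. Write $L=\log p$, and let $W_{jc}$ be $\sqrt m$ times the sample mean of feature $j$ in class $c$.

In the *class-wise split*, $M\ge2$ divides $C$, and each of $M$ sites holds all examples of $b=C/M$ classes. We write $W_j^i\in\mathbb R^b$ for the part of $W_j=(W_{jc})_{c\le C}$ held by site $i$, and $W_j^{-i}$ for the rest.

Every site sees the test point $X\in\mathbb R^p$ free of charge. In a *$B$-bit protocol*, the sites write at most $B$ bits on a common board. The board, $X$ and shared randomness determine who writes next. The bit written may also depend on the writer's data and private randomness. The prediction $\hat Y$ is a function of the final transcript $\Pi$, of $X$, and of the shared randomness.

### 2.2 The procedure

Define the local sum of squares and its rounded version by
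$$T_j^i=\|W_j^i\|^2,\qquad \tilde T_j^i=\lceil M\min(T_j^i,L^2)\rceil/M .$$
Let $u^{\rm nom}\ge0$ satisfy $\mathbb P(\chi^2_b\ge u^{\rm nom})=p^{\kappa-1}$.

**Algorithm 1 (NDP with budget exponent $\kappa$).**

1. *Nominate.* Site $i$ lists the features with $T_j^i\ge u^{\rm nom}$. If some list has more than $2p^\kappa$ entries, declare an overflow and go to step 3. Otherwise, post the lists.
2. *Report.* For every listed feature $j$, every site $k$ posts $\tilde T_j^k$.
3. *Screen.* Let $\mathcal U$ consist of the integer pairs $u\in[0,L^2]^2$ with $u_2=0$. If there was no overflow, also include those with $u_1\ge u^{\rm nom}$. For each $u\in\mathcal U$, site $i$ forms
$$\hat{\mathcal J}_i(u)=\Big\{j:\ T_j^i\ge u_1,\ \sum_{k\ne i}\tilde T_j^k\ge u_2\Big\}$$
and posts its size. Put $N(u)=\sum_i|\hat{\mathcal J}_i(u)|$.
4. *Score.* For each of its classes $c$, site $i$ computes
$$Z_c=\sum_{u\in\mathcal U}\frac{1}{\sqrt{1+N(u)}}\sum_{j\in\hat{\mathcal J}_i(u)}W_{jc}X_j .$$
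It posts $Z_c$, rounded to an integer and clipped to $[-p^2,p^2]$. Predict a class with the largest posted score.

The pairs with $u_2=0$ need no reports. When $C=O(L)$, the algorithm uses $O(p^\kappa L^6)$ bits. Only step 4 involves the test point. Standardizing scores over a grid of thresholds follows [4].

## 3 Multiclass Rare-and-Weak Model

We use the model of [1], with useless features centered at zero. Let $\theta_j\in\mathbb R^C$ be $\sqrt m$ times the vector of class means of feature $j$. These vectors are independent. With probability $1-\epsilon$, $\theta_j=0$. Otherwise, $\theta_j$ is uniform on the sphere of radius $\sqrt\lambda$ in $\mathbf 1^\perp$.

All noise variables are independent standard Gaussians, and the test label $Y$ is uniform on $[C]$. Thus, given the means and $Y$,
$$W_j\sim\mathcal N(\theta_j,I_C),\qquad X_j\sim\mathcal N(\theta_{jY}/\sqrt m,\,1).$$
As $p\to\infty$, we assume throughout that
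$$\epsilon=p^{-\beta},\qquad \lambda=2rL,\qquad C\sim2sL,\qquad L=o(n),\qquad n=p^{o(1)},$$
with $\beta\in(1/2,1)$ and $r,s>0$ fixed. These are the assumptions under which DP-HCT is shown to be optimal in [1]. In particular, $m\to\infty$.

We also fix $\kappa\in[0,1]$ and assume $1/M\to\alpha$. One class per site corresponds to $\alpha=0$.

## 4 Main Results: The Classification Boundary under a Communication Budget

### 4.1 The boundary

For $a>0$, put $g_a(x)=x-a-a\log(x/a)$, and put $g_0(x)=x$. Let $x_a(\cdot)$ be the inverse of $g_a$ on $[a,\infty)$. For $x>0$, let $\omega>0$ solve $x=s\omega+r\omega^2$, and set
$$J_r(x)=s(\omega-1-\log\omega)+r(\omega-1)^2 .$$
For $x\ge s+r$, this is the noncentral chi-square rate $J_{r,s}$ of [1].

Write $s_1=\alpha s$ and $s_2=(1-\alpha)s$, and let $\mathrm{kl}$ denote binary relative entropy. For $q=(q_1,q_2)\ge0$, put $|q|=q_1+q_2$ and
$$\Psi(q)=\min_{z\ge x_{s_1}(q_1),\ y\ge x_{s_2}(q_2)}\Big\{J_r(z+y)+s\,\mathrm{kl}\Big(\alpha\,\Big\|\,\frac z{z+y}\Big)\Big\}.$$
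Informally, $p^{-\Psi(q)}$ is the chance that a useful feature has p-value below $p^{-q_1}$ at one site and below $p^{-q_2}$ at the other sites combined. Define
$$E(q)=\tfrac12-\beta+\tfrac12|q|-\Psi(q),\qquad 
\mathcal A_\kappa=\{q\ge0:\ |q|\le1,\ \text{and } q_2=0\text{ or }q_1\ge1-\kappa\},$$
$$\Delta(r)=\max_{q\in\mathcal A_\kappa}E(q),\qquad \xi_{\alpha,\kappa}(\beta,s)=\inf\{r>0:\Delta(r)>0\}.$$
The set $\mathcal A_\kappa$ describes two options for a site. It can screen alone, or it can consult the others about its most extreme $p^\kappa$ features.

Let $\rho^\star(\beta)$ equal $\beta-\frac12$ for $\beta\le\frac34$, and $(1-\sqrt{1-\beta})^2$ otherwise. Proposition 9 shows that, as $s\to\infty$,
$$\xi_{0,\kappa}(\beta,s)\sim\begin{cases}\sqrt{2s\,\kappa\,\rho^\star(\beta/\kappa)},&\beta<\kappa\le1,\\[3pt] s\,\dfrac{\beta-\kappa}{1-\beta},&0\le\kappa<\beta.\end{cases}\tag{1}$$

### 4.2 Impossibility below the boundary

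**Theorem 1.** *Consider the class-wise split with $r<\xi_{\alpha,\kappa}(\beta,s)$. There is $\delta>0$ such that every sequence of $p^{\kappa+o(1)}$-bit protocols satisfies, for all large $p$,*
$$\mathbb P(\hat Y=Y)\le \frac1C+p^{-\delta}.$$

### 4.3 NDP succeeds above the boundary

**Theorem 2.** *Consider the class-wise split with $r>\xi_{\alpha,\kappa}(\beta,s)$. Algorithm 1 satisfies $\mathbb P(\hat Y\ne Y)\to0$.*

### 4.4 The budget needed for the centralized boundary

We use two results of [1]. First, no classifier has accuracy above $1/C+o(1)$ when $r<\xi^\star(\beta,s)$ [1, Theorem 1]. Second, put
$$r_\star=\xi^\star(\beta,s),\qquad x_\star=\min\Big\{x_s(1),\ 2r_\star+\sqrt{s^2+4r_\star^2}\Big\},\qquad q_\star=g_s(x_\star).$$
Then, by [1, Section H],
$$x_\star>s+r_\star,\qquad \tfrac12-\beta+\tfrac12q_\star-J_{r_\star}(x_\star)=0.\tag{2}$$

The next theorem allows any deterministic allocation of the examples to nonempty sites. Let $\phi_{ic}$ be the fraction of class $c$ held by site $i$, and set
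$$d=\limsup_{p\to\infty}\ \max_i\ \frac1C\sum_{c=1}^C g_s\big(s+\phi_{ic}(x_\star-s)\big).$$

**Theorem 3 (Critical budget).**

*(a) Suppose that no site holds more than half of the sample, and that $\kappa<1-d$. Then the conclusion of Theorem 1 holds for all $r$ in a neighborhood of $\xi^\star(\beta,s)$.*

*(b) For the class-wise split, $\xi_{\alpha,\kappa}\ge\xi^\star$, with equality if and only if $\kappa\ge1-\alpha q_\star$.*

For any division into $M$ equal parts, convexity of $g_s$ gives $d\le\alpha q_\star$. Hence no such allocation improves on the exponent in (b). If $M$ is fixed and every site holds a fraction $1/M$ of every class, strict convexity gives $d<q_\star/M$. That allocation needs polynomially more communication than the class-wise split.

### 4.5 A nomination inequality

The lower bounds follow from a statement that involves neither Gaussians nor sparsity.

A *row* is a tuple $(X,W^1,\dots,W^M)$ with values in standard Borel spaces. There are $p$ independent rows, all drawn from $P$ or all drawn from $Q$. Site $i$ sees coordinate $W^i$ of every row, and coordinate $X$ is public. Assume that the coordinates are independent under $Q$, and that
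$$\Lambda=\frac{dP}{dQ}\ge\frac12,\qquad \chi=\mathbb E_Q\Lambda^2<\infty .$$
With $h(t)=(\sqrt t-1)^2$, define
$$\mathsf{Loc}=p\max_i\ \mathbb E_Q\,h\big(\mathbb E_Q[\Lambda\mid X,W^i]\big),$$
$$\mathsf{Nom}(B)=p\max_i\ \sup\big\{\mathbb E_Q[h(\Lambda)\,a(X,W^i)]:\ 0\le a\le1,\ \mathbb E_Qa\le B/p\big\}.$$

**Theorem 4 (Nomination inequality).** *Let $B\ge1$.*

*(a) There is an absolute constant $c_1$ such that, for every $B$-bit protocol, the Kullback–Leibler divergence between the two laws of the transcript and all public coordinates satisfies*
$$D(\mathbb P_{\Pi,X}\,\|\,\mathbb Q_{\Pi,X})\le c_1M^3\log(ep\chi)\,\big\{\mathsf{Loc}+\mathsf{Nom}(B)+p^{-1}\big\}.$$
*This remains true if the protocol's randomness is included in $\Pi$.*

*(b) Suppose that the sites can post a row using $b_0\ge1$ bits. Then some protocol with $O(B(b_0+\log p))$ bits tests $P$ against $Q$ with total error probability at most*
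$$\tfrac1{20}+\exp\big(-\max\{\mathsf{Loc},\mathsf{Nom}(B)\}/4\big).$$

Polynomial dependence on $M$ is essential for our application. When $M\asymp\log p$, a factor $2^{M}$ would move the boundary.

## 5 Examples

**Separately trained classes.** Suppose that each class has a model of any size, trained on that class alone. Each model returns a score of $p^{o(1)}$ bits, and the scores are combined arbitrarily. Theorem 1 applies with $\alpha=\kappa=0$.

Theorem 1 also applies, with $\alpha=0$, to a learner that visits the classes one at a time. The learner may make $p^{o(1)}$ passes, carrying $p^\kappa$ bits between visits.

For $\beta=3/4$ and large $s$, formula (1) gives the following.

| Budget exponent $\kappa$ | Required signal $r$ |
|---|---|
| $1$ | $\sqrt{s/2}$ |
| $3/4<\kappa<1$ | $\sqrt{2s}\,(\sqrt\kappa-\sqrt{\kappa-3/4})$ |
| $1/2$ | $s$ |
| $0$ | $3s$ |

**The benefit of many classes.** Abramovich and Pensky [14] observed that additional classes can help, because they supply more evidence about which features matter. If $\tau$ is the root mean square of the class means of a useful feature, then $m\tau^2\to r/s$. By (1), the required value of $m\tau^2$ decays like $s^{-1/2}$ when $\kappa>\beta$. When $\kappa<\beta$, it tends to the positive constant $(\beta-\kappa)/(1-\beta)$.

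**A fixed number of sites.** When $q_\star=1$, the critical budget is $p^{1-1/M+o(1)}$. The same exponent governs $M$-party set disjointness under product distributions [15, 16].

## 6 Conclusion

With one class per site, no polynomial saving in communication preserves the boundary attained by DP-HCT. For every smaller budget we have identified the loss exactly, and nomination attains the new boundary.

The results do not cover points on the boundary or polynomial sample sizes. NDP uses the known noise level and centering. For allocations other than the class-wise split, we have proved only the necessary condition in Theorem 3(a).

# Supplementary Material

## A Notation and auxiliary facts

Logarithms are natural, and $I(\cdot\,;\cdot)$ is mutual information. We write $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, so that $H^2\le\min(2,D)$. The function $h$ is convex.

For an absolute constant $c_0\ge1$ and every $t_0\ge e$,
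$$D(\mu\|\nu)\le c_0\log t_0\,\Big\{H^2(\mu,\nu)+t_0^{-1}\int(d\mu/d\nu)^2d\nu\Big\}.\tag{3}$$
Indeed, $t\log t-t+1$ is at most $c_0h(t)\log t_0$ on $[0,t_0]$, and at most $t^2(\log t_0)/t_0$ beyond $t_0$.

If $k\ge1$, $k/(2L)\to a\ge0$ and $\max\{u/(2L),a\}\to x_a(t)$, the usual chi-square tail estimate [1, Section E.2] gives
$$\mathbb P(\chi_k^2\ge u)=p^{-t+o(1)}.\tag{4}$$

For $x\ge0$, define
$$\varphi_r(x)=\max_{0\le\rho<1}\{2\rho\sqrt{rx}+s\log(1-\rho^2)\}-r .$$
For $x>0$, the maximizer satisfies $\rho^2=r\omega/(s+r\omega)$. Substitution and differentiation give
$$\varphi_r=g_s-J_r,\qquad \varphi_r'=\frac r{s+r\omega},\qquad J_r'=1-\frac1\omega,\qquad \partial_rJ_r=1-\omega.\tag{5}$$
Thus $\varphi_r$ is increasing and concave, while $J_r$ is convex and vanishes only at $s+r$.

Put $f(q)=\varphi_r(x_{s_1}(q_1)+x_{s_2}(q_2))$. The identity
$$g_{s_1}(z)+g_{s_2}(y)=g_s(z+y)+s\,\mathrm{kl}\big(\alpha\,\|\,z/(z+y)\big)$$
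shows that
$$\Psi(q)=\min_{q'\ge q}\{|q'|-f(q')\}.\tag{6}$$
The minimand tends to infinity with $|q'|$, locally uniformly in $r$. Hence $\Psi$ is continuous in $(q,r)$. It is also nondecreasing in $q$.

## B Proof of Theorem 4 (Nomination inequality)

### B.1 Two lemmas on channels

Let $K(\pi\mid w)=\prod_{k=1}^M\zeta_k(\pi,w^k)$ be a channel with finite output, and let $Q$ be a product input law. For $S\subseteq[M]$, write $K_S$ for the output law when the inputs in $S$ equal $w^S$ and the others are drawn from $Q$. Put $a_k(w^k)=H^2(K_{\{k\}},K_\emptyset)$.

**Lemma 5.**

*(a) $\sum_k\mathbb E_Qa_k\le I_Q(W;\Pi)$.*

*(b) For all $w$ and $S$, $H^2(K_{[M]},K_S)\le4M\sum_ka_k(w^k)$.*

*(c) Let the input have law $P$ with $D(P\|Q)<\infty$, and put $D_S=\mathbb E_P\,D(P_{\Pi\mid W^S}\|K_S)$. Then*
$$I(W^S;W^{S^c})-I(W^S;W^{S^c}\mid\Pi)=D_S+D_{S^c}-D_\emptyset .$$

*Proof.* For (a), we have $\mathbb E_Qa_k\le I_Q(W^k;\Pi)$, and mutual information is superadditive over independent inputs.

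For disjoint $S$ and $S'$, the product form gives the cut-and-paste identity $K_{S\cup S'}K_\emptyset=K_SK_{S'}$, pointwise in $\pi$. Consequently,
$$H(K_{S\cup S'},K_\emptyset)=H(K_S,K_{S'})\le H(K_S,K_\emptyset)+H(K_{S'},K_\emptyset).$$
By induction, $H(K_S,K_\emptyset)\le\sum_k\sqrt{a_k}$ for every $S$. The triangle inequality and Cauchy–Schwarz give (b).

The left side of (c) equals
$$I(W^S;\Pi)+I(W^{S^c};\Pi)-I(W;\Pi)=\mathbb E_P\log\frac{P(\Pi\mid W^S)\,P(\Pi\mid W^{S^c})}{P(\Pi)\,K_{[M]}(\Pi)} .$$
Substituting $K_{[M]}=K_SK_{S^c}/K_\emptyset$ proves (c). ∎

**Lemma 6.** *Let $K$ be a channel with finite output. Let $\mu$ and $\nu$ be its output laws under input laws $P'$ and $Q'$, where $dP'/dQ'=\Lambda'$. Then*
$$H^2(\mu,\nu)\le12\,\mathbb E_{Q'}\big[h(\Lambda'(W))\,H^2(K(\cdot\mid W),\nu)\big].$$

*Proof.* Fix an output $\pi$, and abbreviate its three probabilities to $K$, $\mu$ and $\nu$. Then $\mu-\nu=\mathbb E_{Q'}[(\Lambda'-1)(K-\nu)]$. By Cauchy–Schwarz,
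$$(\mu-\nu)^2\le\mathbb E_{Q'}\big[h(\Lambda')(\sqrt K-\sqrt\nu)^2\big]\ \mathbb E_{Q'}\big[(\sqrt{\Lambda'}+1)^2(\sqrt K+\sqrt\nu)^2\big].$$
The last factor is at most
$$4\,\mathbb E_{Q'}[(\Lambda'+1)(K+\nu)]=4(\mu+3\nu)\le12(\sqrt\mu+\sqrt\nu)^2.$$
Divide by $(\sqrt\mu+\sqrt\nu)^2$ and sum over $\pi$. ∎

### B.2 From the transcript to a loss of dependence

Condition on all of the protocol's randomness, and pad the transcript to $B$ bits. The protocol is now deterministic. Given the public vector $X$, the indicator of each transcript is a product of functions of the individual sites' data. Unless marked otherwise, information quantities are computed under $\mathbb P=P^{\otimes p}$.

For a site $i$, write $U=(W_j^i)_{j\le p}$ and $V=(W_j^{-i})_{j\le p}$. Put
$$G_i=I(U;V\mid X)-I(U;V\mid X,\Pi).$$
Apply Lemma 5(c) to the whole protocol conditionally on $X$, and average over $X$. This gives $G_i=D_{\{i\}}+D_{\{i\}^c}-D_\emptyset$. By data processing and the chain rule,
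$$D_\emptyset\le D_{\{i\}}+\mathbb E\,D(\mathbb P_{U\mid X}\|\mathbb Q_U).$$
Therefore $D_{\{i\}^c}\le G_i+\mathbb E\,D(\mathbb P_{U\mid X}\|\mathbb Q_U)$.

Next, expand $D_\emptyset$ by the chain rule over the bits of $\Pi$. Under $\mathbb Q$, the sites' data remain independent given $X$ and any prefix of $\Pi$. So, when site $i$ writes, the $\mathbb Q$-law of the next bit is unchanged by conditioning on the other sites' data. By convexity, that term of $D_\emptyset$ is at most the corresponding term of $D_{\{i\}^c}$. All terms are nonnegative, so $D_\emptyset\le\sum_iD_{\{i\}^c}$.

Adding the divergence between the two laws of $X$, we obtain
$$D(\mathbb P_{\Pi,X}\|\mathbb Q_{\Pi,X})\le\sum_{i=1}^M\big\{G_i+p\,D(P_{X,W^i}\|Q_{X,W^i})\big\}.\tag{7}$$

### B.3 Splitting over rows

Fix $i$. Since $\Lambda\ge1/2$, we can write $P=\frac12Q+\frac12P''$ for a probability law $P''$. Set $\Theta_j=\emptyset$ if row $j$ comes from the component $Q$. Otherwise, let $\Theta_j$ be the row itself. Given $\Theta=(\Theta_j)_j$, all entries of all rows are independent. Define
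$$R_j=(X,\ U_{<j},\ V_{>j},\ \Theta_{<j},\ \Theta_{>j}).$$
We claim that
$$G_i\le\sum_jG_{ij},\qquad G_{ij}=I(U_j;V_j\mid R_j)-I(U_j;V_j\mid R_j,\Pi).\tag{8}$$

Independence of the rows gives $I(U;V\mid X)=\sum_jI(U_j;V_j\mid R_j)$. Two applications of the chain rule give
$$I(U;V\mid X,\Pi)=\sum_jI(U;V_j\mid X,\Pi,V_{>j})\ge\sum_jI(U_j;V_j\mid X,\Pi,U_{<j},V_{>j}).$$

Condition on $(X,U_{<j},V_{>j})$. The three pairs $(\Theta_{>j},U_{>j})$, $(U_j,V_j)$ and $(\Theta_{<j},V_{<j})$ are independent. The indicator of a transcript is a function of $U_{\ge j}$ times a function of $V_{\le j}$. Hence, after conditioning also on $\Pi$,
$$\Theta_{>j}-U_j-V_j-\Theta_{<j}$$
is a Markov chain. Under this conditional law,
$$I(U_j;V_j)=I(\Theta_{>j},U_j;\,V_j,\Theta_{<j})\ge I(U_j;V_j\mid\Theta_{>j},\Theta_{<j}).$$
This proves (8).

We also need to bound the information spent on the rows. Conditional independence given $\Theta$ implies
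$$I(U_j,V_j;\Pi\mid R_j,\Theta_j)\le I(U_j;\Pi\mid\Theta,X,V,U_{<j})+I(V_j;\Pi\mid\Theta,X,U,V_{>j}).$$
Summing by the chain rule gives
$$\sum_jI(U_j,V_j;\Pi\mid R_j,\Theta_j)\le I(U;\Pi\mid\Theta,X,V)+I(V;\Pi\mid\Theta,X,U)\le2B\log2.\tag{9}$$

### B.4 One row

Given $R_j$, the unrevealed entries of the other rows are independent across sites and independent of $(W_j,\Theta_j)$. The channel from $W_j$ to $\Pi$ therefore has the product form of Lemma 5.

Let $R_j'$ be $R_j$ with $X_j$ removed. It is independent of row $j$ and of $\Theta_j$. Let $\bar a_{jk}(x,w^k)\in[0,2]$ be the function $a_k$ for this channel at $X_j=x$, averaged over $R_j'$. With probability $1/2$ we have $\Theta_j=\emptyset$, and then row $j$ has law $Q$. So Lemma 5(a) and (9) give
$$\sum_{j}\sum_k\mathbb E_Q\bar a_{jk}\le4B\log2<3B.\tag{10}$$

By Lemma 5(c), $G_{ij}$ is at most the average over $R_j$ of $D_{\{i\}}+D_{\{i\}^c}$ for this channel. Let $S$ be either of these two sets, and put $\Lambda_S=\mathbb E_Q[\Lambda\mid X,W^S]\ge1/2$.

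Under $P$, the pair $(X_j,W_j^S)$ has density $\Lambda_S$ relative to $Q$, and the remaining coordinates have conditional density $\Lambda/\Lambda_S$. Apply Lemma 6 to the remaining coordinates, and then apply Lemma 5(b). The squared Hellinger distance between the two output laws in $D_S$ has average at most
$$48M\sum_k\mathbb E_Q\big[(\sqrt\Lambda-\sqrt{\Lambda_S})^2\,\bar a_{jk}\big].\tag{11}$$
By data processing, the second moment of their likelihood ratio has average at most $\mathbb E_Q[\Lambda^2/\Lambda_S]\le2\chi$.

Convexity of $h$ gives
$$(\sqrt\Lambda-\sqrt{\Lambda_S})^2\le2h(\Lambda)+2\,\mathbb E_Q[h(\Lambda)\mid X,W^S].$$
By (10), the function $a=(3p)^{-1}\sum_j\bar a_{jk}$ is feasible in the definition of $\mathsf{Nom}(B)$. So is $\mathbb E_Q[a\mid X,W^S]$, which is again a function of $(X,W^k)$ because $Q$ is a product. The sum of (11) over $j$ is therefore at most $576M^2\,\mathsf{Nom}(B)$.

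Now use (3) with $t_0=ep^2\chi$. Up to absolute constants, it yields
$$G_i\lesssim\log t_0\,\{M^2\,\mathsf{Nom}(B)+p^{-1}\},\qquad p\,D(P_{X,W^i}\|Q_{X,W^i})\lesssim\log t_0\,\{\mathsf{Loc}+p^{-1}\}.$$
Substitution in (7) proves Theorem 4(a).

### B.5 Tightness

The likelihood ratio test on $p$ independent records, with laws at squared Hellinger distance $H^2$, has total error at most $e^{-pH^2/2}$. If $\mathsf{Loc}\ge\mathsf{Nom}(B)$, the best site runs this test alone and posts the answer.

Otherwise, choose a site and a feasible function $a$ attaining at least $\mathsf{Nom}(B)/2$. That site flags each row independently with probability $a$, and all sites post the flagged rows. The two laws of the public record of a row are at squared Hellinger distance at least $\mathbb E_Q[h(\Lambda)a]$. Apply the likelihood ratio test to these records.

If more than $20B$ rows are flagged, the site instead declares $P$ at once. By Markov's inequality, this adds at most $1/20$ to the error under $Q$. It adds nothing under $P$. This proves Theorem 4(b). ∎

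## C Likelihood ratios and tail exponents

We return to the Gaussian model and drop the feature index. Let $Q$ be the law of a useless feature, and let $P_1$ be the law of a useful one. Let $\ell(w)=e^{-\lambda/2}\,\mathbb E_1e^{\langle\theta,w\rangle}$ be the likelihood ratio of $W$. Write $w^\circ$ for the projection of $w$ onto $\mathbf 1^\perp$.

If $\|w^\circ\|^2=2Lx$, then $\langle\theta,w\rangle=2L\sqrt{rx}\,\rho$. Here $\rho$ has density proportional to $(1-\rho^2)^{(C-4)/2}$ on $[-1,1]$, with normalizing factor of order $\sqrt C$. By symmetry of $\rho$, the ratio $\ell$ increases with $x$. Laplace's method gives
$$\ell(w)=p^{\varphi_r(x)+o(1)}.\tag{12}$$
This is uniform for bounded $x$, by monotonicity and continuity of the limit.

For a large constant $A$, define
$$F=p^{\varphi_r(\|W\|^2/(2L))}\,\mathbf 1\{\|W\|^2\le AL\}.$$
Then $\ell\le p^{o(1)}F$ on $\{\|W\|^2\le AL\}$. By increasing $A$, we can make the $P_1$-probability of the complement smaller than any fixed negative power of $p$.

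For the class-wise split, put $T^{-i}=\|W^{-i}\|^2$ and
$$\hat q_1=g_{s_1}\big(\max\{T^i/(2L),s_1\}\big),\qquad \hat q_2=g_{s_2}\big(\max\{T^{-i}/(2L),s_2\}\big).$$
These variables are independent under $Q$ and bounded on $\{F>0\}$. By (4) and monotonicity of $\varphi_r$,
$$Q(\hat q_k\ge t)\le p^{-t+o(1)},\qquad F\le p^{f(\hat q)}.\tag{13}$$
We use (13) by *discretization*: cut the range of $\hat q$ into finitely many squares, bound the contribution of each, and let their side tend to zero after $p\to\infty$. Continuity of $f$ justifies the last step.

**Lemma 7.** *If $\max\{u_k/(2L),s_k\}\to x_{s_k}(q_k)$ for $k=1,2$, then*
$$P_1(T^i\ge u_1,\ T^{-i}\ge u_2)=p^{-\Psi(q)+o(1)}.$$

*Proof.* The event implies $\hat q\ge q-o(1)$. Taking $A$ large and discretizing gives the upper bound, by (6).

For the lower bound, take $q'>q$ in both coordinates. For large $p$, the event contains
$$\{T^i\ge2Lx_{s_1}(q_1'),\ T^{-i}\ge2Lx_{s_2}(q_2')\},$$
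which has $Q$-probability $p^{-|q'|+o(1)}$. Sign symmetry gives $\mathbb E_Q[\langle W,\mathbf 1\rangle^2\mid T^i,T^{-i}]=\|W\|^2$. By Markov's inequality, $\|W^\circ\|^2\ge(1-2/C)\|W\|^2$ with conditional probability at least $1/2$. In that case $\ell\ge p^{f(q')-o(1)}$, by (12) and monotonicity. Optimize over $q'$. ∎

The next lemma holds for every allocation. In it, $W^i$ denotes the vector of standardized class means computed at site $i$. Put $\psi(t)=\min(t,t^2)$ and
$$\mathsf L=p\max_i\mathbb E_Q\,\psi\big(\epsilon\,\mathbb E_Q[F\mid W^i]\big),\qquad \mathsf N=p\max_i\sup_a\mathbb E_Q\big[\psi(\epsilon F)\,a(W^i)\big].$$
The supremum is over $0\le a\le1$ with $\mathbb E_Qa\le B/p$.

**Lemma 8.** *Let $A$ be large enough; one choice serves for all $r$ in a bounded set. If $\mathsf L+\mathsf N\le p^{-\delta'}$ for some $\delta'>0$, then every $B$-bit protocol has accuracy at most $1/C+p^{-\delta}$ for large $p$. Here $\delta>0$ depends only on $\delta'$ and $\beta$.*

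*Proof.* The residuals around a site's class means are independent of everything else, so we treat them as private randomness.

Given $Y=y$, the rows have law $P=(1-\epsilon)Q+\epsilon P_1$, where $P_1$ now includes the test coordinate. Its density $\ell^+=dP_1/dQ$ satisfies
$$\ell^+\le\ell(W)\,e^{|X|\sqrt{\lambda/m}},\qquad \mathbb E_Q(\ell^+)^2\le e^{2\lambda}.$$
Thus $\chi\le p^{4r}$. Also $M\le n=p^{o(1)}$, so the prefactor in Theorem 4(a) is $p^{o(1)}$.

Write $\ell^+=\ell'+\ell''$, where $\ell'$ is the restriction of $\ell^+$ to $\{\|W\|^2\le AL,\ X^2\le AL\}$. For large $A$, we have $\mathbb E_Q\ell''\le p^{-2}$. Since $m\to\infty$, we have $\ell'\le p^{o(1)}F$.

The inequality $h(1+t)\le\psi(|t|)$ gives
$$h(\Lambda)\le\epsilon^2+4\psi(\epsilon\ell')+4\ell''.$$
The same bound holds when $\Lambda$, $\ell'$ and $\ell''$ are replaced by their conditional expectations given $(X,W^i)$. Hence
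$$\mathsf{Loc}+\mathsf{Nom}(B)\le p^{o(1)}(\mathsf L+\mathsf N)+O(p^{1-2\beta}).$$
By Theorem 4(a) and Pinsker's inequality,
$$\mathbb P(\hat Y=y\mid Y=y)\le\mathbb Q(\hat Y=y)+p^{-\delta}$$
uniformly in $y$. The law $\mathbb Q$ does not depend on $y$, so averaging over $y$ proves the lemma. ∎

## D Proof of Theorem 1 (Impossibility below the boundary)

By Proposition 9 below, $\Delta=\Delta(r)<0$. Put $\Upsilon(t)=\min(t,2t)$, so that $\psi(p^t)=p^{\Upsilon(t)}$. Define
$$\bar E(q)=1-|q|+\Upsilon\big(|q|-\Psi(q)-\beta\big).$$

We first check that $\bar E(q)\le\Delta$ whenever $q_2=0$ or $q_1\ge1-\kappa$.

- If $|q|\le1$, then $\bar E(q)\le2E(q)\le2\Delta$.
- If $|q|>1$, take $q_1'=\min(q_1,1)$ and $q_2'=1-q_1'$. Then $q'\le q$ and $q'\in\mathcal A_\kappa$. Hence $\bar E(q)\le1-\beta-\Psi(q)\le E(q')\le\Delta$.

*The nomination term.* A feasible $a$ depends only on $W^i$, and $W^{-i}$ is independent of $W^i$ under $Q$. Therefore
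$$\mathbb E_Q[a\,\mathbf 1\{\hat q\ge q\}]\le p^{-\max(q_1,1-\kappa)-q_2+o(1)}.$$
Discretization gives
$$\limsup\log_p\mathsf N\le\sup_{q\ge0}\big\{1-\max(q_1,1-\kappa)-q_2+\Upsilon(f(q)-\beta)\big\}.$$
Since $f$ is increasing, we may restrict the supremum to $q_1\ge1-\kappa$. By (6), $f(q)\le|q|-\Psi(q)$. The supremum is thus at most $\Delta$.

*The local term.* Discretizing $\hat q_2$ and using (6),
$$\mathbb E_Q[F\mid W^i]\le p^{\sup_{q_2}\{f(\hat q_1,q_2)-q_2\}+o(1)}\le p^{\hat q_1-\Psi(\hat q_1,0)+o(1)}.$$
Discretizing $\hat q_1$ then gives $\limsup\log_p\mathsf L\le\sup_{q_1}\bar E(q_1,0)\le\Delta$.

Lemma 8 completes the proof. ∎

## E Boundary optimization

**Proposition 9.** *The function $\Delta$ has a unique zero in $(0,\infty)$. It is negative before this zero and positive after it. Moreover, (1) holds.*

*Proof.* **Sign change.** Since $\varphi_r(x)\le2\sqrt{rx}$, equation (6) gives $\Psi(q)\ge|q|-o(1)$ as $r\to0$, uniformly on $\mathcal A_\kappa$. So $\Delta(r)<0$ for small $r$. As $r\to\infty$, the choice $z+y=s+r$ with $z=\max\{\alpha(s+r),x_{s_1}(1)\}$ shows that $\Psi(1,0)\to0$. So $\Delta(r)>0$ for large $r$.

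Scaling $(z,y)$ upward preserves both feasibility and the entropy term. In the definition of $\Psi$ we may therefore replace $J_r$ by $J_r^+(x)=J_r(\max\{x,s+r\})$. By (5), $J_r^+$ is nonincreasing in $r$, and strictly decreasing while $x>s+r$. Hence $\Delta$ is continuous and nondecreasing.

Suppose that $\Delta(r)=0$. Take an optimal triple $(q,z,y)$ with $x=z+y\ge s+r$. It suffices to rule out $x=s+r$, since then $\Delta(r')>0$ for every $r'>r$. Recall that $J_r'(s+r)=0$.

- Suppose that $x=s+r$ and $z/x\ne\alpha$. Increase $z$ or $y$ so as to move $z/x$ toward $\alpha$. The entropy term falls at first order, while $J_r$ rises only at second order.
- Suppose that $x=s+r$ and $z/x=\alpha$. Then $\Psi(q)=0$, so $|q|=2\beta-1\in(0,1)$. Scaling $(z,y)$ by $1+\delta$ costs $O(\delta^2)$. It allows a positive coordinate of $q$ to grow by order $\delta$ within $\mathcal A_\kappa$.

Both cases contradict optimality.

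**Large $s$.** Let $\alpha=0$ and $|q|\le1$. With $J_r^+$ in place of $J_r$, both terms defining $\Psi$ are nondecreasing in $z$. Thus
$$\Psi(q)=\min_{y\ge x_s(q_2)}\big\{J_r^+(y+q_1)+s\log(1+q_1/y)\big\}.$$
Since $J_r^+\le g_s$ on $[s,\infty)$, the choice $y=x_s(q_2)$ gives $\Psi(q)\le2$. By the formula for $J_r$, a minimizer therefore satisfies $s\le y\le(s+r)(1+O(s^{-1/2}))$. We also have $x_s(q_2)=s+\sqrt{2sq_2}+O(1)$. The limits below are uniform in $q$.

First let $\kappa>\beta$ and $r=a\sqrt{2s}$, with $a>0$ fixed. Then $y/s\to1$, so the logarithmic term tends to $q_1$. The first term is smallest at $y=x_s(q_2)$. There, the relation $x-s-r=(\omega-1)(s+r+r\omega)$ shows that it tends to $(\sqrt{q_2}-a)_+^2$. Hence
$$E(q)\to\tfrac12-\beta-\tfrac12q_1+\tfrac12q_2-(\sqrt{q_2}-a)_+^2 .$$
This limit is negative when $q_2=0$. On the rest of $\mathcal A_\kappa$ the best choice is $q_1=1-\kappa$, which gives
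$$\kappa\max_{0\le t\le1}\Big\{\frac12-\frac\beta\kappa+\frac t2-\Big(\sqrt t-\frac a{\sqrt\kappa}\Big)_+^2\Big\}.$$
The maximum is attained at $t=\min(1,4a^2/\kappa)$. It changes sign at $a^2=\kappa\rho^\star(\beta/\kappa)$.

Now let $\kappa<\beta$ and $r=as$. The bound on $y$ gives $\Psi(q)\ge q_1/(1+a)-o(1)$, and $y=s+r-q_1$ attains this value asymptotically. Consequently,
$$\Delta(as)\to\max\Big\{\frac12-\beta,\ 1-\beta-\frac{1-\kappa}{1+a}\Big\}.$$
This changes sign at $a=(\beta-\kappa)/(1-\beta)$. In both cases, monotonicity of $\Delta$ gives (1). ∎

## F Proof of Theorem 2 (NDP succeeds above the boundary)

Fix the true class $y$, a competitor $c$, and an integer pair $u\in[0,L^2]^2$. Let $\sigma_{ij}=\mathbf 1\{j\in\hat{\mathcal J}_i(u)\}$, which is defined whether or not $u\in\mathcal U$. Let $i(c)$ be the site holding class $c$. The contribution of $u$ to $Z_y-Z_c$ is $\sum_j\eta_j/\sqrt{1+N(u)}$, where
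$$\eta_j=X_j\big(W_{jy}\,\sigma_{i(y),j}-W_{jc}\,\sigma_{i(c),j}\big).$$
The $\eta_j$ are independent and identically distributed. Dropping the index $j$, put $\gamma_0=Q(\sigma_i=1)$ and $\gamma_1=P_1(\sigma_i=1)$. These do not depend on $i$.

### F.1 The mean margin

**Lemma 10.** *We always have $\mathbb E\eta\ge0$. If $\gamma_1\ge1/p$, then $\mathbb E\eta\ge\epsilon\gamma_1p^{-o(1)}$, uniformly in $(y,c,u)$.*

*Proof.* For $W\sim\mathcal N(\theta,I_b)$ and bounded measurable $g$, a classical identity [17] states that
$$\mathbb E[W\,g(\|W\|^2)]=\theta\ \mathbb E\,g\big(\chi^2_{b+2}(\|\theta\|^2)\big).$$
The sites are independent given $\theta$. Hence $\mathbb E[W^i\sigma_i\mid\theta]=\Gamma_i\theta^i$, where
$$\Gamma_i=\mathbb P\big(\chi^2_{b+2}(\|\theta^i\|^2)\ge u_1\big)\ \mathbb P\Big(\sum_{k\ne i}\tilde T^k\ge u_2\ \Big|\ \theta\Big)\ \ge\ \mathbb P(\sigma_i=1\mid\theta).$$
It follows that
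$$\mathbb E\eta=\frac\epsilon{\sqrt m}\ \mathbb E_1\big[\Gamma_{i(y)}\theta_y^2-\Gamma_{i(c)}\theta_y\theta_c\big].$$

If $i(y)=i(c)$, swapping $y$ and $c$ shows that the last expectation is $\frac12\mathbb E_1[\Gamma_{i(y)}(\theta_y-\theta_c)^2]$.

If $k=i(c)\ne i(y)$, note that $\Gamma_k$ is invariant under permutations of classes within sites, and under permutations of the sites other than $k$. Since the coordinates of $\theta$ sum to zero,
$$\mathbb E_1[\Gamma_k\theta_y\theta_c]=-\frac{\mathbb E_1[\Gamma_k\langle\theta^k,\mathbf 1\rangle^2]}{b(C-b)}\le0 .$$

In either case, there is a unit vector $v\in\mathbf 1^\perp$ such that
$$\mathbb E\eta\ge\frac{\epsilon}{2\sqrt m}\,\Xi,\qquad \Xi=\mathbb E_1[\sigma_{i(y)}\,t^2],\qquad t=\langle\theta,v\rangle .$$
This proves the first assertion.

To compare $\Xi$ with $\gamma_1$, write $\theta=tv+\sqrt{\lambda-t^2}\,v'$. The unit vector $v'$ is independent of $t$, and $t$ converges in law to $\mathcal N(0,r/s)$. So $P_1(1\le|t|\le2)\ge c_2$ for a constant $c_2>0$ and large $p$.

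Fix $v'$. Any mean vector with $|t|\le1$ is within distance $4$ of any with $1\le|t|\le2$. For identity-covariance Gaussians $\mu,\nu$ whose means are within distance $4$, Hölder's inequality with exponent $\sqrt L$ gives
$$\mu(S)\le e^{8\sqrt L}\,\nu(S)^{1-1/\sqrt L}$$
for every event $S$. Averaging and using Jensen's inequality, we obtain
$$\gamma_1\le\Xi+e^{8\sqrt L}(\Xi/c_2)^{1-1/\sqrt L}.$$
If $\gamma_1\ge1/p$, this forces $\Xi\ge\gamma_1e^{-O(\sqrt L)}$. Since $m=p^{o(1)}$, the lemma follows. ∎

### F.2 Concentration

Put $\bar N=\mathbb EN(u)\le Mp(\gamma_0+\epsilon\gamma_1)$. If $|X_j|$, $|W_{jy}|$ and $|W_{jc}|$ are at most $L$, then $|\eta_j|\le2L^2\max_i\sigma_{ij}$. By Gaussian tail bounds, the complementary event contributes at most $1/p$ to $\mathbb E\eta_j^2$. Thus
$$\operatorname{Var}\Big(\sum_j\eta_j\Big)\le4L^4(1+\bar N),\qquad \operatorname{Var}N(u)\le M\bar N .$$

There are $O(L^5)$ pairs $(u,c)$. Apply Chebyshev's inequality at $L^3$ standard deviations and take a union bound. With probability $1-o(1)$, all pairs satisfy
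$$\sum_j\eta_j\ge p\,\mathbb E\eta-2L^5\sqrt{1+\bar N},\qquad L^{-8}\le\frac{1+N(u)}{1+\bar N}\le L^8 .$$
On this event,
$$\frac{\sum_j\eta_j}{\sqrt{1+N(u)}}\ \ge\ \frac{p\,\mathbb E\eta}{L^4\sqrt{1+\bar N}}-2L^9\ \ge\ -2L^9.\tag{14}$$

### F.3 A successful pair of thresholds

By Proposition 9, some $q\in\mathcal A_\kappa$ has $E(q)>0$. There are two cases.

*Case 1: such a $q$ exists with $q_2=0$.* Take $u=(\lceil2Lx_{s_1}(q_1)\rceil,0)$. This pair always belongs to $\mathcal U$.

*Case 2: no such $q$ has $q_2=0$.* Then $\kappa>0$, $q_1\ge1-\kappa$, and $E(1-\kappa,0)\le0$.

Overflow is impossible if $\kappa=1$. If $\kappa<1$, then $u^{\rm nom}/(2L)\to x_{s_1}(1-\kappa)$ by (4). By Lemma 7, the expected number of useful features on a site's list is
$$p^{1-\beta-\Psi(1-\kappa,0)+o(1)}\le p^{\kappa/2+o(1)}.$$
Each list therefore has binomial length with mean $(1+o(1))p^\kappa$. By Chebyshev's inequality and a union bound over the sites, overflow has probability $o(1)$. Take
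$$u_1=\big\lceil\max\{2Lx_{s_1}(q_1),u^{\rm nom}\}\big\rceil,\qquad u_2=\lceil2Lx_{s_2}(q_2)\rceil .$$
This pair belongs to $\mathcal U$ with probability $1-o(1)$.

In both cases, the rounding satisfies
$$\min(T^{-i},L^2)\le\sum_{k\ne i}\tilde T^k\le T^{-i}+1.$$
So (4) and Lemma 7 give $\gamma_0=p^{-|q|+o(1)}$ and $\gamma_1=p^{-\Psi(q)+o(1)}$. Moreover, $1-\beta-\Psi(q)\ge E(q)>0$. Lemma 10 therefore applies and gives
$$\frac{p\,\mathbb E\eta}{\sqrt{1+\bar N}}\ge p^{\min\{E(q),\,(1-\beta-\Psi(q))/2\}-o(1)}\ge p^{E(q)/2-o(1)}.$$

By (14), all other thresholds together contribute at least $-O(L^{13})$. Hence $Z_y-Z_c\ge p^{E(q)/3}$ for every $c\ne y$, with probability $1-o(1)$. Rounding cannot remove this gap. Clipping is inactive with probability $1-o(1)$, because all $|W_{jc}|$ and $|X_j|$ are then at most $L$. The bounds are uniform in $y$, which proves the theorem. ∎

## G Proof of Theorem 3 (Critical budget)

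### G.1 Part (a)

Write $\varphi=\varphi_{r_\star}$, and put $t=g_s'(x_\star)/\varphi'(x_\star)$. By (2) and (5), $t>1$. Equation (5) also gives
$$2\varphi'(x)-g_s'(x)=\frac{\sqrt{s^2+4r_\star x}-x}{x}.$$
Hence $t\le2$, and $t=2$ unless $q_\star=1$. By (2), $\varphi(x_\star)-\beta=-(1-q_\star)/2$. Therefore
$$1+t\{\varphi(x_\star)-\beta\}=q_\star.\tag{15}$$

Define
$$F_\star=p^{\varphi(x_\star)+\varphi'(x_\star)\{\|W\|^2/(2L)-x_\star\}}.$$
Fix $\delta>0$. By concavity of $\varphi$ and continuity in $r$, we have $F\le p^\delta F_\star$ for all $r$ close enough to $r_\star$.

Let $\tilde Q$ be the tilt of $Q$ by a function of $W$ under which $W\sim\mathcal N(0,(x_\star/s)I_C)$. By (15),
$$p(\epsilon F_\star)^t=(x_\star/s)^{-sL}\exp\big\{(1-s/x_\star)\|W\|^2/2\big\}=p^{o(1)}\frac{d\tilde Q}{dQ},$$
where the factor $p^{o(1)}$ is deterministic. Since $\psi(x)\le x^t$, it follows that
$$\mathsf N\le p^{2\delta+o(1)}\max_i\sup_a\mathbb E_{\tilde Q}\,a(W^i),\qquad 
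\mathsf L\le p^{2\delta+o(1)}\max_i\frac{\mathbb E_Q\big(\mathbb E_Q[F_\star\mid W^i]\big)^t}{\mathbb E_QF_\star^t}.\tag{16}$$
We show that both maxima are at most $p^{-\delta_0}$, for some $\delta_0>0$ that does not depend on $\delta$.

*The nomination term.* Under $\tilde Q$, the coordinates of $W^i$ are independent centered Gaussians with variances $1+\phi_{ic}(x_\star/s-1)$. Their Kullback–Leibler divergence from the standard Gaussian law is
$$\frac1{2s}\sum_cg_s\big(s+\phi_{ic}(x_\star-s)\big)\le(d+o(1))L .$$
The variances lie in a fixed compact interval. So, for small $\eta>0$, the Rényi divergence $D_{1+\eta}$ is at most $(d+O(\eta)+o(1))L$. By Hölder's inequality,
$$\mathbb E_{\tilde Q}a\le\big(e^{D_{1+\eta}}\,\mathbb E_Qa\big)^{\eta/(1+\eta)}\le p^{\frac\eta{1+\eta}\{d+\kappa-1+O(\eta)+o(1)\}}.$$
Since $\kappa<1-d$, the exponent is negative for a small fixed $\eta$.

*The local term.* The function $F_\star$ is a product over classes. The ratio in (16) therefore equals $\prod_c\varrho(\phi_{ic})$, where $\varrho(\phi)$ is the corresponding ratio for one class and does not depend on $p$. By Jensen's inequality, $\varrho$ is nondecreasing and at most one. Since $t>1$, strict Jensen gives $\varrho(3/4)<1$.

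No site holds more than half of the sample, so at least $C/3$ classes have $\phi_{ic}\le3/4$. The product is thus at most $\varrho(3/4)^{C/3}$, which is a negative power of $p$.

Choosing $\delta<\delta_0/4$ and applying Lemma 8 proves (a).

### G.2 Part (b)

Theorem 2 and the impossibility theorem of [1] give $\xi_{\alpha,\kappa}\ge\xi^\star$.

For the class-wise split, $d=\alpha q_\star$. If $\kappa<1-\alpha q_\star$, part (a) gives impossibility at some $r>\xi^\star$. Theorem 2 then forces $\xi_{\alpha,\kappa}>\xi^\star$.

If $\kappa\ge1-\alpha q_\star$, then $q=(\alpha q_\star,(1-\alpha)q_\star)$ belongs to $\mathcal A_\kappa$. The pair $(z,y)=(\alpha x_\star,(1-\alpha)x_\star)$ is feasible for $\Psi(q)$, and its entropy term is zero. At $r=r_\star$, equation (2) gives $E(q)\ge0$. By Proposition 9, $\xi_{\alpha,\kappa}\le\xi^\star$. ∎
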